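\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\DeclareMathOperator*{\gen}{\boxplus}
\newcommand{\kw}[1]{\operatorname{\mathbf{#1}}}
\newcommand{\inner}[2]{\langle #1 \mid #2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Group}{\mathsf{Group}}
\newcommand{\Deal}{\mathsf{Deal}}
\newcommand{\Dense}{\mathsf{Dense}}
\newcommand{\Mail}{\mathsf{Mail}}
\newcommand{\Seen}{\mathsf{Seen}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\gets@}{\mathrel{\triangleleft}}
\newcommand{\addto}{\mathrel{\triangleleft}}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}

\title{Scatter from Gather:\\ Purely Functional Gradients at Constant Expected Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
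\maketitle

\begin{abstract}
Can a purely functional array language compute its own gradients at constant overhead, once
index arithmetic and memory accesses are paid for? The obstacle is that the adjoint of a read
at a data-dependent index (a gather) is a write at a data-dependent index (a scatter). Existing
methods add mutation or a scatter primitive, lose a logarithmic factor, or leave index
computation out of the cost. We show that none of this is needed if the program may flip coins.
With immutable arrays whose entries are computed independently, $n$ items can be scattered into
$m$ buckets in $O(n+m)$ expected work and polylogarithmic span, and the answer is always
correct. The algorithm applies Hellman's method of function inversion recursively. We deduce
the cheap gradient principle, in expectation and with every operation counted, for a strict
first-order language with recursion and nested parallel arrays. The gradient is a program of
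the same language, and its span overhead is polylogarithmic on inputs of bounded rank.
Recursion is necessary: no recursion-free tensor program with $O(\log n)$-bit integers and no
branching on reals computes the gradient of a single gather in linear expected work.
\end{abstract}

\section{Introduction}

We give a reverse-mode transformation whose output is purely functional, data-parallel, and in
expectation within a constant factor of the total work of its input. The \emph{cheap gradient
principle}~\cite{GW} promises such a factor for imperative code, where adjoints are accumulated
by \texttt{+=}. Bernstein, Mara, Li, Maclaurin and Ragan-Kelley~\cite{ATL} asked for the same
guarantee without side effects, since accumulation through memory hides parallelism and
dataflow from a compiler. They proved it for a tensor language built from array generation
$\gen$, summation, indexing and indicator functions. Their cost model counts operations on real
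numbers. Evaluating predicates, computing indices and accessing memory are free.

The uncounted part can dominate. Let $f$ be an array of $n$ indices into a vector $x$ of length
$m$, as in an embedding lookup, a mesh or a sparse matrix, and consider
\begin{equation}\label{eq:gather}
  L(x)=\sum_{i<n} w[i]\cdot x[f[i]].
\end{equation}
This takes $O(n)$ work. Writing $\mathbf 1(p)$ for the indicator of $p$, its gradient is
\begin{equation}\label{eq:scatter}
  \nabla L(x)=\gen_{j<m}\ \sum_{i<n}\mathbf 1(f[i]=j)\cdot w[i].
\end{equation}
At most $n$ of these additions involve nonzero indicators, so \eqref{eq:scatter} is cheap in
the model of~\cite{ATL}. Executed as written, it takes $nm$ steps. To do better, entry $j$ has
to learn which $i$ point to it. The usual way to prepare that information is a bucket sort,
which writes to data-dependent addresses, and this is the operation we were trying to remove.
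Pure substitutes such as merge sort or a balanced search tree cost a logarithmic factor.
Accordingly, array languages with efficient gradients provide accumulators or scatter as
built-ins~\cite{Dex,Futhark,CHAD,Horde}.

This leaves the question: \textbf{is an array language that can only gather closed under cheap
gradients when all costs are counted?} We show that it is if it has recursion and random
numbers, and that it is not if it lacks recursion. The idea behind the positive answer is that
the receivers of a scatter can read $f$ for themselves. One delivered index can therefore stand
for a long chain of others, which the receivers recompute by gathering. This shrinks a scatter
by a constant factor at linear cost, and recursion does the rest.

We prove three theorems.
\begin{itemize}
\item \textbf{Scatter from gather} (Theorem~\ref{thm:group}). Grouping $n$ items by keys in
  $\{0,\dots,m-1\}$, and hence computing \eqref{eq:scatter}, takes $O(n+m)$ expected work and
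  $O(\log^4(n+m))$ span with array generation, indexing, recursion and random integers. To our
  knowledge no linear bound was known without data-dependent writes, even sequentially.
\item \textbf{Cheap gradients with all costs counted} (Theorem~\ref{thm:grad}). Let a
  deterministic program in the strict first-order array language of \S\ref{sec:lang} have work
  $W$ and span $S$ on an input $x$ of bounded nesting depth. Its gradient is computed by a
  randomized program of that language in $O(W+|x|)$ expected work and $O(S\log^4(W+|x|))$
  span. The constants do not depend on the program.
\item \textbf{Recursion is necessary} (Theorem~\ref{thm:lower}). No recursion-free program with
  $O(\log n)$-bit integers and no comparisons of reals computes \eqref{eq:scatter} in $O(n)$
  expected work, even if $f$ is a permutation and summation is a primitive. So the theorem
  of~\cite{ATL} does not extend to total cost for straight-line tensor code with
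  data-dependent indexing.
\end{itemize}

The upper bounds are asymptotic. Their constants are far too large to compete with a hardware
scatter. The coins affect the running time and the order of summation, but never the gradient
in exact arithmetic. We do not know how to remove them. Doing so while keeping polylogarithmic
span would give a deterministic linear-work parallel sort for integers of size $O(n)$, which is
open even when mutation is allowed~\cite{GJ}.

\section{Examples and Overview}

Throughout, $[n]=\{0,\dots,n-1\}$. Prefix sums and filtering can be done by gathers in linear
work (\S\ref{sec:tables}), and the examples use them freely.

\subsection{A Permutation, Backwards}

Suppose $f$ is a permutation $\pi$. Then \eqref{eq:scatter} is the gather
$\gen_j w[\pi^{-1}(j)]$, and the task is to tabulate $\pi^{-1}$.

Set aside the fixed points and flip a coin for every other element. Call $i$ \emph{skipped} if
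$i$ shows heads and $\pi(i)$ shows tails, and \emph{kept} otherwise. No two consecutive
elements of a cycle are skipped. For a kept element $u$, let $\sigma(u)$ be the first kept
element among $\pi(u),\pi(\pi(u))$. Renumber the kept elements and invert the permutation
$\sigma$ recursively. Then
\[
\pi^{-1}(j)=\begin{cases}
 \sigma^{-1}(\pi(j)) & j\text{ skipped},\\
 u & j\text{ kept},\ u=\sigma^{-1}(j),\ \pi(u)=j,\\
 \pi(u) & j\text{ kept},\ u=\sigma^{-1}(j),\ \pi(u)\ne j.
\end{cases}
\]
Every step is a gather. On average at most three quarters of the elements are kept, so the
expected work is $O(n)$. This is random-mate list contraction~\cite{MR}, arranged so that no
element needs to know its predecessor on the way down.

\subsection{Many Messages in One Envelope}

A general $f$ has no cycles to contract, so we manufacture paths. Think of item $i$ as a
message addressed to $f(i)$, and suppose for now that each address receives few messages. Take
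random arrays $g_1,\dots,g_{t-1}$ from addresses to items, and follow the chain
\[
  x_0,\qquad x_1=g_1(f(x_0)),\qquad \dots,\qquad x_{t-1}=g_{t-1}(f(x_{t-2})).
\]
We deliver only the name of the chain, to the last address $f(x_{t-1})$. An address $j$ that
occurs at position $s$ of the chain can run the rest of the chain by itself. So $j$ tries every
$s$, looks in the mailbox where the chain would end, and finds its message. One delivery has
done the work of $t$.

For a large constant $R$, a family of $Rn/t$ chains covers most items. Taking $t$ much larger
than $R$ leaves two small scatters, one for the chain names and one for the uncovered items.
Popular addresses would make the chains merge. We therefore split each address into
\emph{slots}, whose number is estimated by a third small scatter on a random sample.

\subsection{Paying Once per Array}

Scattering $k$ contributions into an array of length $m$ costs $O(k+m)$. We cannot afford this
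each time a loop or a recursive call reads a few entries of a large array. Instead the reverse
sweep carries contributions along as an unsorted bag, and scatters them when it reaches the
statement that created the array. The original program already paid $m$ at that statement, and
it paid $k$ for the reads.

\paragraph{Overview.} After reviewing earlier work we define the language and its costs
(\S\ref{sec:lang}). We then construct the grouping routine (\S\ref{sec:group}), use it to
differentiate programs (\S\ref{sec:deriv}), and prove the lower bound (\S\ref{sec:lower}).

\section{Relation to Prior Work}

\subsection{Automatic Differentiation}

\paragraph{Scatter-free adjoints.} When indices are affine, the index map can often be inverted
at compile time~\cite{Urban,Li,Huck}. Bernstein et al.~\cite{ATL} also allow relations given as
data, and transpose them by exchanging generated and summed indices. To run at its stated cost,
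such code needs the relation stored in the transposed order. Theorem~\ref{thm:group} builds
that representation, for a sparse matrix, by gathers alone. Our correctness proof follows their
method of moving terms across an inner product.

\paragraph{Functional reverse mode.} Pearlmutter and Siskind~\cite{PS} and Krawiec et
al.~\cite{Kraw} differentiate general functional programs. Smeding and V\'ak\'ar~\cite{CHAD}
give a pure algorithm with logarithmic overhead, and remove the logarithm with mutable
accumulators. They represent the cotangent of an array as a bag of index--value pairs, and they
amortize costs using the fact that a cotangent is consumed at most once. We take both ideas
from them. What we add in \S\ref{sec:deriv} is a pure and parallel way to turn a bag into an
array in linear work. Dex~\cite{Dex} and Futhark~\cite{Futhark} use accumulators, and the array
language of~\cite{Horde} has scatter as a primitive. Wadler~\cite{Wadler} proposed such a
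primitive for functional languages long before.

\subsection{Inversion, Sorting and Lower Bounds}

\paragraph{Function inversion.} Chains are due to Hellman~\cite{Hellman}. Fiat and
Naor~\cite{FN} analyzed them for arbitrary functions through the collision probability, and
Oechslin~\cite{Oechslin} used a different random map at each step, as we do. Recent work gives
inversion structures with linear construction time and very small query time~\cite{KK}, and
structures that report all preimages~\cite{DGYZ}. These works aim to save space, and their
preprocessing may write anywhere. Our observation is that building the structure requires only
scatters smaller than the one it solves, so that the method can be applied to its own
preprocessing.

\paragraph{Parallel sorting.} Randomized linear-work algorithms are known for sorting small
integers~\cite{RR} and for grouping equal keys~\cite{GSSB,HM}. They estimate bucket sizes from
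a sample, as we do, and then write items to data-dependent locations.

\paragraph{Lower bounds.} Pippenger~\cite{Pip} separated pure from impure Lisp for an on-line
problem, in a model without arrays. Our lower bound combines two other techniques. One is the
pigeonhole over degree scales used for bounded-depth networks~\cite{DDPW,Pudlak,RS}. The other
is the encoding argument against inverting a permutation with advice~\cite{Yao,GT}. Links
between inversion and circuit size appear in~\cite{CK,DKKS}. In our setting the wiring may
depend on the input, and cells may hold exact reals.

\section{Language Definition}\label{sec:lang}

\subsection{Definition and Evaluation}

\begin{figure}[t]
\centering
\begin{tabular}{rcll}
\toprule
$v$ & $::=$ & $k\ \mid\ c\ \mid\ (v_0,\dots,v_{n-1})$ & integer, real, array\\
\midrule
$D$ & $::=$ & $F(x_0,\dots,x_{k-1})=b$ & definition\\
$b$ & $::=$ & $\kw{let} y=r \kw{in} b\ \mid\ y$ & body\\
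\midrule
$r$ & $::=$ & $k\ \mid\ c\ \mid\ \mathit{op}(z_0,\dots,z_{k-1})$ & constants, primitives\\
 & $\mid$ & $(z_0,\dots,z_{k-1})\ \mid\ \kw{len}(z)\ \mid\ z[i]$ & literal, length, indexing\\
 & $\mid$ & $\gen_{i<n}G(z,i)$ & array generation\\
 & $\mid$ & $G(\vec z)\ \mid\ \kw{if} p \kw{then} G(\vec z)\kw{else} G'(\vec z)$ & calls\\
 & $\mid$ & $\kw{rand}(n)$ & uniform element of $[n]$\\
\bottomrule
\end{tabular}
\caption{The language. The operands $z,i,n,p$ are variables.}
\label{fig:lang}
\end{figure}

A program is a finite list of mutually recursive definitions (Figure~\ref{fig:lang}), evaluated
strictly. The expression $\gen_{i<n}G(z,i)$ returns $(G(z,0),\dots,G(z,n-1))$. Its $n$ calls
are independent and cannot see the array being built. No operation changes an array. Tuples,
lists and trees are small nested arrays. Each call of $\kw{rand}$ makes an independent draw.

The primitives form a fixed finite set. They are integer addition, subtraction, multiplication,
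division and comparison; a test for the kind of a value; conversion of integers to reals;
comparison of reals; and some real functions $\varphi$, including $+$ and $\cdot$. Each
$\varphi$ is $C^1$ on an open domain, and we assume that its partial derivatives can be
evaluated with a constant number of primitives.

We write nested expressions as shorthand. A sum $\sum_{i<n}e$ abbreviates a generation followed
by a balanced tree of additions, and an indicator is a conditional. The constructs
of~\cite{ATL} are thus all expressible, with relations stored as integer arrays.

\subsection{Programs Denote Functions}

Regard an input $x$ as a tree, and let $|x|$ be its number of nodes. Suppose that a program $P$
without $\kw{rand}$ terminates on $x$ and returns a real. Fix the shape and the integers of $x$
and the outcome of every executed comparison. The execution then defines a $C^1$ function of
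the reals in $x$, on a neighborhood of their values. We write $\nabla P(x)$ for its gradient,
arranged in the shape of $x$. If no executed comparison of reals is a tie, this function agrees
locally with $P$, and $\nabla P(x)$ is the ordinary gradient.

\subsection{Cost Model}

The \emph{local cost} of a statement is one plus its number of operands. Its \emph{work} is its
local cost plus the work of all the calls it makes, plus $n$ for a generation of length $n$.
Its \emph{span} is its local cost plus the largest span of a call it makes. Both measures add
along a body. Arrays are passed by reference. Thus index computations, tests, reads and
allocations are all charged.

Integer operations have unit cost. Every integer introduced by our constructions is
polynomially bounded in the problem size, so it fits in a constant number of machine words of
logarithmic length.

\section{Grouping}\label{sec:group}

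Let $f:[n]\to[m]$ be given as an array. We call the elements of $[n]$ \emph{items} and those of
$[m]$ \emph{keys}. This section computes all the sets $f^{-1}(j)$. Apart from tuples of fixed
size, it needs only flat integer arrays.

\subsection{Tables}\label{sec:tables}

A \emph{table} with $m$ rows is stored in compressed row form: a flat array of entries, and
offsets $o[0]\le\dots\le o[m]$ such that row $j$ occupies positions $o[j],\dots,o[j+1]-1$. Its
\emph{size} is $2+m+o[m]$. A \emph{grouping} of $f$ is a table whose row $j$ lists each element
of $f^{-1}(j)$ once, in any order.

The usual implementations of the next two lemmas scatter, so we check that gathers suffice.

\begin{lem}[expansion]\label{lem:expand}
Given integers $c_0,\dots,c_{m-1}\ge0$ with sum $n$, the table whose row $j$ is
$(j,0),\dots,(j,c_j-1)$ can be built deterministically in $O(N)$ work and $O(\log^2N)$ span,
where $N=n+m+2$.
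\end{lem}
\begin{proof}
The offsets are prefix sums. Generate the sums of adjacent pairs, recurse on them, and generate
each offset from one recursive offset and at most one $c_j$. This takes $O(N)$ work and
$O(\log N)$ span. If $n=0$ we are done.

For $p\ge0$ let $\rho(p)=\max\{j<m:o[j]\le p\}$. This function is nondecreasing, and for $p<n$
the entry at position $p$ is $(\rho(p),\,p-o[\rho(p)])$. Let $H$ be the least power of two with
$H\ge n$. For $Q=1,2,4,\dots,H$ we generate the array of values $\rho(qH/Q)$, $0\le q\le Q$.
The first takes two binary searches. To pass from $Q$ to $2Q$, copy the known values and find
each new one by binary search between its two known neighbors. The $Q$ gaps $\gamma_q$ between
neighbors sum to at most $m$. The round therefore has span $O(\log N)$ and work of order
\[
  \sum_q\bigl(1+\log(1+\gamma_q)\bigr)=O\Bigl(Q+\sum_q\sqrt{\gamma_q}\Bigr)=O\bigl(Q+\sqrt{Qm}\bigr).
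\]
The sum over $Q$ is $O(n+\sqrt{nm})=O(N)$.
\end{proof}

\begin{lem}[table operations]\label{lem:tables}
Each of the following takes $O(N)$ work and $O(\log^2N)$ span, where $N$ is the total size of
the tables involved:
\begin{enumerate}
\item[(a)] building the table with rows $e(j,0),\dots,e(j,c_j-1)$, for given lengths $c_j$ and
  an expression $e$ of constant work;
\item[(b)] deleting the entries that fail a test of constant work;
\item[(c)] merging consecutive runs of rows, given the boundaries of the runs.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), map $e$ over an expansion. For (b), an expansion tells each entry its row and its
position in the row, so the test may use these. Generate a $0/1$ flag for each entry and expand
with the flags as counts. This lists the surviving positions in order. The new offsets are the
prefix sums of the flags, read at the old offsets. For (c), read the offsets at the boundaries.
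\end{proof}

Concatenating two tables row by row is an instance of (a). So is the first half of the
following step, which we call \emph{halving}. Given a grouping of
$\lfloor f/2\rfloor:[n]\to[\lceil m/2\rceil]$, let row $j$ be a copy of its row
$\lfloor j/2\rfloor$, and delete the items with $f(i)\neq j$. This gives a grouping of $f$ in
$O(n+m)$ work. Halving all the way down to one key is the familiar algorithm with work
$O(m+n\log m)$.

\subsection{The Algorithm}

Fix the constants
\[
  R=108,\qquad t=18R=1944 .
\]
The procedure $\Group(f,m,\ell)$ takes a depth budget $\ell\ge0$. If $n=0$ or $m=1$, it returns
the obvious table. Otherwise, if $m>n$ or $n<t$ or $\ell=0$, it calls
$\Group(\lfloor f/2\rfloor,\lceil m/2\rceil,\ell)$ and applies halving. In the remaining case
$m\le n$, $n\ge t$ and $\ell\ge1$, and it performs the following \emph{contraction}. The three
recursive calls have budget $\ell-1$. A call on a subset of the items is made by listing the
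subset with Lemma~\ref{lem:tables}(b), and translating the answer back through that list.

\begin{enumerate}
\item \textbf{Slots.} Sample each item independently with probability $1/9$, and
  \emph{recursively group the sample} by $f$. Let $z_j$ be the length of row $j$ and let $o$ be
  the offsets. Key $j$ owns the $z_j+1$ \emph{slots} $o[j]+j,\dots,o[j+1]+j$. There are
  $M=m+\sum_jz_j\le2n$ slots. For each item $i$, independently, draw a uniform slot $h(i)$
  among those owned by $f(i)$.

\item \textbf{Chains.} Let $r=\lceil n/t\rceil$, so that $n\le rt\le 2n$. For each \emph{trial}
  $a\in[R]$, generate independent uniformly random arrays $g_{a,s}:[M]\to[n]$ for $1\le s<t$,
  and independent uniform items $x_{a,c,0}$ for $c\in[r]$. For increasing $s$, tabulate
  \[
    y_{a,c,s}=h(x_{a,c,s}),\qquad x_{a,c,s+1}=g_{a,s+1}(y_{a,c,s}),
  \]
  up to position $t-1$. For decreasing $s$, tabulate over all slots $y$
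  \[
    e_{a,t-1}(y)=y,\qquad e_{a,s}(y)=e_{a,s+1}\bigl(h(g_{a,s+1}(y))\bigr).
  \]
  Thus $e_{a,s}(y)$ is where a chain ends if it is in slot $y$ at position $s$:
  \begin{equation}\label{eq:end}
    e_{a,s}(y_{a,c,s})=y_{a,c,t-1}.
  \end{equation}

\item \textbf{Mailboxes.} \emph{Recursively group the $Rr$ chains} $(a,c)$ by the key
  $(a,y_{a,c,t-1})\in[R]\times[M]$, with pairs encoded as integers. Call the rows $\Mail(a,y)$.

\item \textbf{Collection.} Build a table with one row for each triple $(y,a,s)$, in
  lexicographic order, holding a copy of $\Mail(a,e_{a,s}(y))$. Keep a chain $(a,c)$ in this
  row only if $y_{a,c,s}=y$, and replace it by the item $x_{a,c,s}$. Merge the $Rt$ rows that
  share $y$ into one row $\Seen(y)$.

\item \textbf{Duplicates.} For each item $i$, find the first position of $i$ in $\Seen(h(i))$
  by a balanced reduction over that row. If there is none, $i$ is \emph{missed}. In each row of
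  $\Seen$, keep only the entries that sit at the first position of their item. Merge the rows
  of the slots owned by each key.

\item \textbf{Leftovers.} \emph{Recursively group the missed items} by $f$, and concatenate the
  result row by row with the table from Step~5.
\end{enumerate}

\begin{lem}[correctness]\label{lem:correct}
For every outcome of the coins, $\Group$ returns a grouping of $f$. In a contraction, an item
is missed exactly when it equals no $x_{a,c,s}$.
\end{lem}
\begin{proof}
Use lexicographic induction on $(\ell,m)$. Only contraction needs an argument. If
$y_{a,c,s}=y$, then by \eqref{eq:end} the chain $(a,c)$ lies in $\Mail(a,e_{a,s}(y))$. Hence
$\Seen(y)$ has one entry $x_{a,c,s}$ for each triple $(a,c,s)$ with $h(x_{a,c,s})=y$, and no
other entries. So an item on some chain survives Step~5 exactly once, in the row of its key.
Every other item is missed, and Step~6 adds it exactly once.
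\end{proof}

\subsection{The Cost of Grouping}

Consider one contraction, on an arbitrary fixed $f$. Its behavior is governed by the number of
ordered pairs of items that share a slot,
\[
  K=\bigl|\{(i,i')\in[n]^2:h(i)=h(i')\}\bigr| .
\]

\begin{lem}[few collisions]\label{lem:K}
$\E K\le10n$.
\end{lem}
\begin{proof}
Let $n_j=|f^{-1}(j)|$ and $p=1/9$. The count $z_j$ is binomial with parameters $n_j$ and $p$, so
\[
  \E\frac1{z_j+1}=\frac{1-(1-p)^{n_j+1}}{p\,(n_j+1)}\le\frac9{n_j+1}.
\]
Given $z_j$, two different items of key $j$ share a slot with probability $1/(z_j+1)$. Items of
different keys never do. Hence $\E K\le n+\sum_j 9n_j(n_j-1)/(n_j+1)\le10n$.
\end{proof}

Now condition on $h$, put $\kappa=K/n^2$, and look at one trial, dropping the subscript $a$.
Let $\mathcal F_s$ consist of the starting items and $g_1,\dots,g_s$. It determines all chains
up to position $s$. We use two facts.
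\begin{enumerate}
\item[(U)] Each $x_{c,0}$ is uniform on $[n]$. For $s\ge1$, each $x_{c,s}$ is uniform given
  $\mathcal F_{s-1}$.
\item[(M)] Given $\mathcal F_{s-1}$, the map $g_s$ sends two different slots to independent
  uniform items. So $h\circ g_s$ sends them to the same slot with probability $\kappa$.
\end{enumerate}
Two different chains also start in the same slot with probability $\kappa$. A union bound over
the first meeting therefore gives, for all $s$,
\begin{align}
  \Pr[\,y_{c,s}=y_{c',s}\,]&\le t\kappa &&\text{if } c\ne c',\label{eq:meet}\\
  \Pr[\,e_s(y)=e_s(y')\mid\mathcal F_s\,]&\le t\kappa &&\text{if } y\ne y'.\label{eq:alarm}
\end{align}

\begin{lem}[shrinking]\label{lem:shrink}
Each of the three recursive calls of a contraction has at most $n/9$ items in expectation. Each
always has at most $n$ items and at most $2Rn$ keys.
\end{lem}
\begin{proof}
The sample has expected size $n/9$. There are $Rr\le2Rn/t=n/9$ chains. The numbers of keys are
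$m$, $RM$ and $m$. It remains to count the missed items.

Fix $h$, an item $i$ and a trial. Let $X$ be the number of pairs $(c,s)$ with $x_{c,s}=i$. By
(U), $\mu=\E X=rt/n\ge1$. Take two different pairs $(c,s)$ and $(c',s')$. If $s\ne s'$, then by
(U) applied to the later position both hit $i$ with probability $1/n^2$. The same holds if
$s=s'=0$. If $s=s'\ge1$, the conditional probability is $1/n$ when $y_{c,s-1}=y_{c',s-1}$, and
$1/n^2$ otherwise. By \eqref{eq:meet} the probability is then at most $t\kappa/n+1/n^2$. There
are at most $r^2t$ ordered choices of this last kind, so
\[
  \E X^2\le\mu+\mu^2+\frac{r^2t^2\kappa}{n}=\mu+\mu^2+\mu^2\frac Kn\le\mu^2\Bigl(2+\frac Kn\Bigr).
\]
By Cauchy--Schwarz, $\Pr[X>0]\ge q$, where $q=1/(2+K/n)$. The trials are independent given $h$.
So $i$ is missed with probability at most $(1-q)^R\le1/(Rq)=(2+K/n)/R$. Averaging over $h$ with
Lemma~\ref{lem:K} gives at most $12/108=1/9$.
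\end{proof}

\begin{lem}[cost of a contraction]\label{lem:step}
Apart from its recursive calls, a contraction takes $O(n)$ expected work, and always has span
$O(\log^2n)$.
\end{lem}
\begin{proof}
Since $R$ and $t$ are constants, Lemma~\ref{lem:tables} bounds the work by $O(n+A+A')$. Here
$A$ is the number of entries copied in Step~4, and $A'=\sum_i|\Seen(h(i))|$ is the number
examined in Step~5.

The quantity $A$ counts the tuples $(a,c,s,y)$ with $e_{a,s}(y)=e_{a,s}(y_{a,c,s})$. Fix
$(a,c,s)$ and condition on $\mathcal F_s$. One slot $y$ equals $y_{a,c,s}$. By
\eqref{eq:alarm}, each other slot is counted with probability at most $t\kappa$. Therefore
\[
  \E[A\mid h]\le Rrt\,(1+Mt\kappa)\le 2Rn+4RtK .
\]
Next, $A'=\sum_{a,c,s}|h^{-1}(h(x_{a,c,s}))|$. By (U) each term has conditional mean $K/n$, so
$\E[A'\mid h]\le2RK$. Lemma~\ref{lem:K} now gives the work bound.

A contraction consists of a constant number of generations, table operations and rounds of
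parallel reductions. Every table has size $O(n^2)$ whatever the coins, which gives the span.
\end{proof}

\begin{thm}[scatter from gather]\label{thm:group}
There is a program in the language of Figure~\ref{fig:lang} that, given $f:[n]\to[m]$, always
returns a grouping of $f$. With $N=n+m+2$, its expected work is $O(N)$ for every $f$, and its
span is always $O(\log^4N)$.
\end{thm}
\begin{proof}
Call $\Group(f,m,\ell)$ with $\ell=\lceil\log_3\log_2N\rceil$. Divide the execution into
\emph{phases}. A phase begins with the initial call or with a call from Step~1, 3 or~6. It
contains the ensuing sequence of halvings and the contraction that ends it, if there is one,
but not the three calls of that contraction. The phases form a ternary tree of depth at most
$\ell$. Let phase $v$ begin with $n_v$ items and $m_v$ keys. Each phase uses fresh coins, so
Lemmas~\ref{lem:shrink} and~\ref{lem:step} apply conditionally on its input. In particular,
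\begin{equation}\label{eq:decay}
  \E\sum_{v\text{ at depth }k}n_v\le3^{-k}n .
\end{equation}

A phase at depth less than $\ell$ halves only while it has more keys than items, or fewer than
$t$ items. Each such halving costs a constant times the current number of keys, and this number
falls geometrically. So the phase has expected work $O(1+m_v+n_v)$. A phase at depth $\ell$ has
work $O(1+m_v+n_v\log N)$. For a phase other than the root, $1+m_v$ is at most a constant times
the number of items of its parent, and we charge it to the parent. By \eqref{eq:decay} the
expected total work is
\[
  O\Bigl(N+\sum_{k\ge0}3^{-k}n+3^{-\ell}n\log N\Bigr)=O(N).
\]
There are $O(3^\ell)=O(\log N)$ phases. Each has $O(\log N)$ halvings and at most one
contraction, and each of these has span $O(\log^2N)$. Correctness is Lemma~\ref{lem:correct}.
\end{proof}

Summing $w[i]$ over each row of the grouping gives \eqref{eq:scatter} within the same bounds.
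This uses no subtraction, so any associative and commutative operation of constant cost can
replace $+$. The flat entry array of the grouping lists the items in order of their keys, so
the theorem also gives a purely functional counting sort, though not a stable one.

\section{Derivatives}\label{sec:deriv}

\subsection{What Is the Cotangent of an Array?}

Perturb the reals of the input in a direction $\dot x$, keeping the execution path fixed. Every
value $v$ in the execution acquires a \emph{tangent} $\dot v$, of the same shape, which holds
the directional derivative of each real in $v$. Tangents appear only in proofs.

A \emph{cotangent} for $v$ is a tagged value of one of three forms. It may be $\nil$, for any
$v$. If $v$ is real, it may be a real. If $v$ is an array, it may be a \emph{bag} (a multiset)
of \emph{entries} $(i,d)$, where the \emph{payload} $d$ is a cotangent for $v[i]$. Define
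\[
  \inner{\nil}{\dot v}=0,\qquad \inner{c}{\dot v}=c\cdot\dot v,\qquad
  \inner{B}{\dot v}=\sum_{(i,d)\in B}\inner{d}{\dot v[i]} .
\]
The sum $d\oplus d'$ has $\nil$ as its unit, adds reals, and takes the union of bags without
looking at payloads. The pairing is additive with respect to $\oplus$.

We store a bag as a binary number whose digits are trees, a standard functional
representation~\cite{Okasaki}. A bag of $s$ entries is a list with one position for each binary
digit of $s$, lowest first. Position $p$ holds a perfect binary tree with $2^p$ entries at its
leaves if that digit is $1$, and nothing otherwise.

\begin{lem}[bags]\label{lem:bags}
A bag of $s$ entries can be turned into an array in $O(s+1)$ work and $O(\log^2(s+2))$ span. A
union producing $s$ entries has span $O(\log(s+2))$. Suppose an execution builds its bags from
empty bags and $u$ singletons by $u'$ unions, and uses each bag in at most one union and only
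once there. Then these unions take $O(u+u')$ work in total.
\end{lem}
\begin{proof}
Flatten a tree level by level: node $i$ of the next level is child $i\bmod2$ of node
$\lfloor i/2\rfloor$. Append the resulting arrays from smallest to largest. Both costs are
geometric sums, and there are $O(\log^2(s+2))$ generations.

Union is binary addition, where a carry joins two trees of equal size under a new root. It
stops once the shorter list and the carry are exhausted, and shares the remaining tail. If the
shorter list has length $\lambda$ and $J$ joins occur, its work and span are $O(1+\lambda+J)$,
which is $O(\log(s+2))$. Give a bag the potential equal to its list length plus its number of
trees. A singleton has potential $2$. The list of a union is at most one longer than the longer
operand, and the number of trees falls by $J$. So a union lowers the total potential by at
least $\lambda+J-1$. Potentials are nonnegative, and hence $\sum(\lambda+J)\le2u+u'$.
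\end{proof}

Let $B$ be a cotangent for an array $v$ of length $n$, reading $\nil$ as the empty bag. The
procedure $\Deal(B,n)$ turns $B$ into an array, groups its entries by index using
Theorem~\ref{thm:group}, and combines the payloads of each row by a balanced tree of $\oplus$.
An empty row gives $\nil$. The result $D$ is an array of $n$ cotangents with
\begin{equation}\label{eq:deal}
  \inner{B}{\dot v}=\sum_{i<n}\inner{D[i]}{\dot v[i]} .
\end{equation}
If $B$ has $s$ entries, $\Deal$ applies $\oplus$ at most $s$ times, and does $O(1+s+n)$ other
work in expectation.

\subsection{The Adjoint Derivative}

From each definition $F$ we produce two. The forward version $F^\to$ runs the body of $F$,
calling forward versions in place of the original callees. It returns the result together with
a \emph{tape}. The tape is an array literal holding the parameters, the local variables, and
the tape $\tau_y$ of each statement $y$ that makes calls. For a generation, $\tau_y$ is the
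array of the $n$ tapes of its calls. It is separated from the $n$ results by two more
generations. So $F^\to$ has the work and span of $F$, up to a constant factor.

The backward version $F^\leftarrow(\tau,d)$ takes a tape and a cotangent for the result. It
unpacks the tape and binds a cotangent $dy$ for each variable $y$. This is $d$ for the returned
variable and $\nil$ for the others. It then handles the statements from last to first by the
rules of Figure~\ref{fig:rules}, and returns the array of cotangents of the parameters. In the
rules, $dz\addto e$ abbreviates $\kw{let} dz=dz\oplus e$. This introduces a new variable that
shadows the old one. The name $z$ is known at compile time, and nothing is mutated.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\toprule
statement & backward code\\
\midrule
$y=\varphi(z_0,\dots,z_{k-1})$ & $dz_q\addto\partial_q\varphi(\vec z)\cdot dy$ for each $q$
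   \quad (where $c\cdot\nil=\nil$)\\
$y=z[i]$ & $dz\addto$ the singleton bag holding $(i,dy)$\\
$y=(z_0,\dots,z_{k-1})$ & $D=\Deal(dy,k)$;\quad $dz_q\addto D[q]$ for each $q$\\
$y=G(\vec z)$ & $D=G^\leftarrow(\tau_y,dy)$;\quad $dz_q\addto D[q]$ for each $q$\\
$y=\kw{if}\ \cdots$ & as for a call, using the branch that was taken\\
$y=\gen_{i<n}G(z,i)$ & $D=\Deal(dy,n)$;\quad $A=\gen_{i<n}G^\leftarrow(\tau_y[i],D[i])[0]$;\\
 & $dz\addto A[0]\oplus\dots\oplus A[n-1]$, by a balanced tree\\
any other statement & nothing\\
\bottomrule
\end{tabular}
\caption{The reverse sweep.}
\label{fig:rules}
\end{figure}

Finally, $\Dense(d,x)$ puts a cotangent into the shape of $x$. On a scalar it returns $d$, or
$0$ if $d=\nil$. On an array it computes $D=\Deal(d,\kw{len}(x))$ and generates the array of
values $\Dense(D[i],x[i])$. The gradient program runs $P^\to(x)$ to obtain a tape $\tau$, and
returns $\Dense(P^\leftarrow(\tau,1)[0],x)$. Its text is linear in that of $P$, plus a fixed
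library.

\begin{thm}[cheap gradients]\label{thm:grad}
Let $P$ be a program of Figure~\ref{fig:lang} that does not call $\kw{rand}$. Suppose that on
an input $x$ of nesting depth $\delta$ it returns a real, with work $W$ and span $S$. Put
$N=W+|x|+2$. Then the gradient program always returns $\nabla P(x)$. Its expected work is
$O(N)$, and its span is always $O((S+\delta+1)\log^4N)$. The constants depend only on the set
of primitives.
\end{thm}
\begin{proof}
\emph{Correctness.} We claim that for every executed call $v=F(\vec x)$ with tape $\tau$, and
every cotangent $d$ for $v$, the array $D=F^\leftarrow(\tau,d)$ satisfies
\begin{equation}\label{eq:adj}
  \inner{d}{\dot v}=\sum_q\inner{D[q]}{\dot x_q}.
\end{equation}
We use induction on the height of the call tree. During the sweep, consider the sum of
$\inner{dy}{\dot y}$ over the parameters and the variables whose statements have not yet been
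handled. It starts as the left side of \eqref{eq:adj} and ends as the right side. Handling the
statement for $y$ removes the term $\inner{dy}{\dot y}$. We check that each rule adds an equal
amount to the other terms.

For $\varphi$ this is the chain rule. For $y=z[i]$ it is the definition of the pairing, since
$\dot y=\dot z[i]$. For a literal it is \eqref{eq:deal}. For a call or a conditional it is the
induction hypothesis. For a generation, \eqref{eq:deal} and the induction hypothesis give
\[
  \inner{dy}{\dot y}=\sum_i\inner{D[i]}{\dot y[i]}=\sum_i\inner{A[i]}{\dot z},
\]
because the integer argument $i$ has cotangent $\nil$. Every other statement yields an integer
or a real with zero tangent, so its term is zero. This proves \eqref{eq:adj}.

Taking $d=1$ shows that the cotangent returned for $x$ pairs with each $\dot x$ to give the
derivative of $P$ in direction $\dot x$. By \eqref{eq:deal} and induction on $x$, $\Dense$
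returns the coefficients of this linear form.

\emph{Work.} The forward sweep takes $O(N)$ work. So does the backward sweep outside $\Deal$
and $\oplus$, since it visits each executed statement once. The same holds for $\Dense$, which
visits each node of $x$ once.

Only the rule for $\varphi$ uses a cotangent more than once, and that cotangent is not a bag.
So each bag is passed along until it is consumed by one union or one $\Deal$. On the way it may
be stored as the payload of an entry, where it stays untouched until that entry is dealt. An
entry is created only by the rule for indexing, so at most $W$ entries ever exist. A $\Deal$
destroys the entries of its bag, and does not visit the entries inside their payloads. Each
entry is therefore dealt at most once, and the sizes $s$ of all dealt bags sum to at most $W$.

There is one $\Deal$ for each array created by $P$ and one for each array node of $x$. Their
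number and their lengths $n$ thus sum to $O(N)$. Each $\Deal$ uses fresh coins, so its expected
work outside $\oplus$, conditional on its arguments, is $O(1+s+n)$. The expected total is
$O(N)$. Lastly, $\oplus$ is applied $O(N)$ times: at most once for each operand of an executed
statement, each generated element and each dealt entry. By Lemma~\ref{lem:bags} these
applications take $O(N)$ work.

\emph{Span.} All bags and all arrays of $P$ have size at most $N$. So a balanced tree of
$\oplus$ has span $O(\log^2N)$, and a $\Deal$ has span $O(\log^4N)$. Apart from its backward
calls, the code for a statement therefore has span $O(\log^4N)$ times the local cost of the
statement. The backward calls of a generation run in parallel, as the original calls did. By
induction on the call tree, the backward sweep has span $O((S+1)\log^4N)$. The procedure
$\Dense$ adds $O(\log^4N)$ for each level of nesting.
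\end{proof}

If $P$ returns a tensor, apply the theorem to the inner product of its result with a given
tensor $dy$. This yields the general adjoint derivative, with additional work linear in the
size of the output.

\section{Recursion Is Necessary}\label{sec:lower}

Call a program \emph{straight-line} if it has no recursive definitions and never compares
reals. We allow such a program to use $\kw{rand}$, and to use $\sum_{i<n}G(z,i)$ as a primitive
with the cost of a generation. This is the tensor language of~\cite{ATL}, extended with integer
tensors, computed indices and computed loop bounds. It contains the program \eqref{eq:gather}.
We show that it contains no linear-work gradient of that program.

\subsection{Staged Schemes}

A \emph{$d$-stage scheme} of size $n$ and word length $b$ is a set of \emph{cells}. Each cell
has a distinct $b$-bit name and a stage in $\{0,\dots,d\}$, and holds one $b$-bit word and one
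real. The cells of stage $0$ are the \emph{inputs}: for $i\in[n]$, input $i$ holds $\pi(i)$ and
$w_i$, where $\pi$ is a permutation of $[n]$ and $w\in\R^n$. Every other cell reads cells of
lower stages, one after another. Which cell it reads next, when it stops, and its own word are
arbitrary functions of the words it has read. Its real is a $C^1$ function on an open domain,
selected by those words, of the reals it has read. There are $n$ distinguished non-input cells,
the \emph{outputs}, indexed by $[n]$.

For a given $\pi$, draw an edge from each cell to each cell it reads, and keep the cells
reachable from the outputs. The \emph{degree} of a cell is its number of outgoing edges. The
\emph{cost} on $\pi$ is the number of edges. Neither depends on $w$. The scheme is
\emph{correct} on $\pi$ if, for all $w$ and $i$, output $\pi(i)$ holds the real $w_i$.

\begin{lem}\label{lem:scheme}
Suppose a straight-line program always computes \eqref{eq:scatter} when $f$ is a permutation of
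$[n]$, using integers of $O(\log n)$ bits. Then for each $n$, fixing its coins gives a scheme
with $O(1)$ stages and word length $O(\log n)$. The scheme is correct on every $\pi$, and its
cost is $O(n)$ plus a constant times the work of the program.
\end{lem}
\begin{proof}
Set $x=0$ and inline all calls. Make a cell for each statement and each tuple of values of its
enclosing loop indices. Attach independent coins to the cells and fix them. The word of a cell
records the kind of its value and, for an integer, the integer itself. For an array it records
the length and the name of the cell that created the array, or which input array it is. The
real of a cell is its value if that is real, and $0$ otherwise.

Number the statements in program order, with the body of a generation, sum or conditional just
before that statement. Use these numbers as stages. An indexing cell reads its two operands,
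and then the one cell that holds the requested entry. That cell has a lower stage, because
different iterations of a loop cannot communicate. A sum reads its bound and its terms, and a
conditional reads its test and the result of the chosen branch. Every other statement reads at
most its operands. Add a last stage of $n$ outputs that index the result. Only executed
statements are reachable from the outputs, which gives the bound on the cost.
\end{proof}

\subsection{A Gap in the Degrees}

Consider a finite directed acyclic graph with $n$ distinguished vertices, called roots. For
integers $s<s'$, call a root \emph{$(k,s,s')$-calm} if the following holds. Whenever a path
from the root has at most $k$ vertices, all of degree at most $s'$, they all have degree at
most $s$.

\begin{lem}\label{lem:gap}
Let $k\ge0$ and $\varepsilon>0$, and let $\Gamma$ be a nondecreasing function on the positive
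integers with $\Gamma(s)>s$. There is a number $B=B(k,\varepsilon,\Gamma)$ such that in every
such graph, for some $1\le s\le B$, all but at most $k\varepsilon n$ roots are
$(k,s,\Gamma(s))$-calm.
\end{lem}
\begin{proof}
We use induction on $k$, for all $\Gamma$ at once. For $k=0$ take $s=1$. To pass from $k$ to
$k+1$, let $\Gamma'(s)$ be the result of applying $\Gamma$ to $s$ exactly
$\lceil s^k/\varepsilon\rceil$ times. The induction hypothesis for $\Gamma'$ supplies some
$s_0\le B(k,\varepsilon,\Gamma')$. Put $Q=\lceil s_0^k/\varepsilon\rceil$ and
$s_{p+1}=\Gamma(s_p)$, so that $s_Q=\Gamma'(s_0)$.

For a $(k,s_0,s_Q)$-calm root $j$, consider the paths from $j$ with exactly $k+1$ vertices, of
which the first $k$ have degree at most $s_Q$. Let $Z_j$ be the set of their last vertices. The
first $k$ vertices in fact have degree at most $s_0$, so $|Z_j|\le s_0^k$. Say that $j$
\emph{spoils} $p\in[Q]$ if some vertex of $Z_j$ has degree in $(s_p,s_{p+1}]$. These intervals
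are disjoint, so each $j$ spoils at most $s_0^k$ values. Some $p$ is therefore spoiled by at
most $ns_0^k/Q\le\varepsilon n$ roots.

Any other $(k,s_0,s_Q)$-calm root $j$ is $(k+1,s_p,s_{p+1})$-calm. Indeed, take a path from $j$
with at most $k+1$ vertices, all of degree at most $s_{p+1}$. Those among the first $k$ have
degree at most $s_0\le s_p$. A $(k+1)$st vertex lies in $Z_j$, so its degree is at most $s_p$
as well. Finally $s_p\le\Gamma'(B(k,\varepsilon,\Gamma'))$, a bound that does not depend on the
graph.
\end{proof}

\subsection{The Lower Bound}

\begin{lem}\label{lem:count}
Fix positive integers $d,c,\beta$. For all sufficiently large $n$, a $d$-stage scheme with word
length at most $\beta\log_2n$ is correct with cost at most $cn$ on at most a $2^{-n}$ fraction
of the permutations of $[n]$.
\end{lem}
\begin{proof}
Let $\pi$ be a permutation on which the scheme is correct with cost at most $cn$. We will
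describe $\pi$ in few bits.

Apply Lemma~\ref{lem:gap} to its graph, with the outputs as roots, $k=d$,
$\varepsilon=1/(2d)$ and $\Gamma(s)=72\beta c\,s^d$. We get $s\le B$, where $B$ depends only on
$d,c,\beta$, such that at least $n/2$ outputs are $(d,s,\Gamma(s))$-calm. Put $T=s^d$. Let $V$
be the set of cells of degree greater than $\Gamma(s)$. Then
\[
  |V|\le\frac{cn}{\Gamma(s)}=\frac{n}{72\beta T}.
\]
For a calm output $j$, let $I(j)$ be the set of inputs reachable from $j$ by a path that avoids
$V$. Such a path has at most $d$ vertices before the input, all of degree at most $s$. Hence
$|I(j)|\le T$.

Join two different calm outputs $j,j'$ if $\pi^{-1}(j')\in I(j)$ or $\pi^{-1}(j)\in I(j')$.
This undirected graph has average degree at most $2T$. By Tur\'an's theorem it has an
independent set $U$ with $|U|\ge(n/2)/(2T+1)\ge n/(6T)$.

\emph{Few values can travel through $V$.} Let $U_0=\{j\in U:\pi^{-1}(j)\notin I(j)\}$. Every
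path from an output in $U_0$ to an input in $\pi^{-1}(U_0)$ meets $V$. Consider the Jacobian,
at any $w$, of the reals of these outputs with respect to the reals of these inputs. By the
chain rule, each entry is a sum over paths of products of local partial derivatives. Cutting
each path at its first vertex in $V$ writes the Jacobian as a product of a $|U_0|\times|V|$
matrix and a $|V|\times|U_0|$ matrix. By correctness it is a permutation matrix. Hence
$|U_0|\le|V|$, and $|U\setminus U_0|\ge n/(12T)$. Choose $Y\subseteq U\setminus U_0$ of size
exactly $u=\lceil n/(12T)\rceil$, and put $X=\pi^{-1}(Y)$. Then
\begin{equation}\label{eq:unique}
  I(j)\cap X=\{\pi^{-1}(j)\}\qquad\text{for all }j\in Y.
\end{equation}

\emph{The description.} Record $s$, the names and words of the cells in $V$, the set $X$, and
the restriction of $\pi$ to $[n]\setminus X$. These determine $\pi$. The set $Y$ consists of
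the values that the restriction omits. For $j\in Y$, simulate the computation of the word of
output $j$, evaluating each cell it reads recursively. Answer the cells of $V$ and the inputs
outside $X$ from the record. No reals are needed. The simulation is faithful until it first
asks for an input in $X$. If it could answer all inputs, it would visit exactly the inputs in
$I(j)$. So by \eqref{eq:unique} it does ask for an input in $X$, and that input is
$\pi^{-1}(j)$.

\emph{Counting.} Fix $s$, and hence $T$ and $u$. The number of possible records for $V$ is at
most
\[
  (n^{2\beta}+1)^{n/(72\beta T)}\le n^{n/(24T)}\le n^{u/2}.
\]
There are at most $2^n$ sets $X$, and $n!/u!$ restrictions for each. Since $u!\ge(u/e)^u$ and
$u\ge n/(12T)$, the fraction of permutations described with this $s$ is at most
\[
  \frac{2^nn^{u/2}}{u!}\le2^n\Bigl(\frac{12eT}{\sqrt n}\Bigr)^{u}.
\]
We have $T\le B^d$, so for large $n$ this is at most $2^nn^{-u/4}\le2^nn^{-n/(48B^d)}$. The sum
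over $s\le B$ is below $2^{-n}$ once $n$ is large enough.
\end{proof}

\begin{thm}[no cheap straight-line gradient]\label{thm:lower}
Consider a straight-line program, possibly randomized, that uses integers of $O(\log n)$ bits
and always returns the gradient of \eqref{eq:gather} when $f$ is a permutation of $[n]$. Its
expected work on a uniformly random permutation is $\omega(n)$.
\end{thm}
\begin{proof}
Otherwise the expected work is $O(n)$ along an infinite sequence of sizes $n$. For each of
them, Lemma~\ref{lem:scheme} and averaging over the coins give a scheme that is always correct
and has average cost at most $c'n$. Here $c'$, the number of stages and the ratio of word
length to $\log n$ are bounded independently of $n$. By Markov's inequality the cost is at most
$2c'n$ on at least half of the permutations. For large $n$ this contradicts
Lemma~\ref{lem:count}.
\end{proof}

A scheme whose outputs hold the words $\pi^{-1}(j)$ becomes correct after one more stage of
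gathers. So Lemma~\ref{lem:count} also shows that a constant number of rounds of adaptive reads
of $O(\log n)$-bit words cannot invert a permutation in linear work, whatever is computed
between the reads. The factor we obtain grows extremely slowly, and we have not determined the
least number of rounds that permits linear work.

\end{document}
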